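\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[title]{appendix}
\usepackage[margin=28truemm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\setint}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\DNN}{\mathcal{DNN}}
\newcommand{\BD}{\DNN_{\rm BD}}
\newcommand{\NN}{\DNN_{\rm NN}}
\newcommand{\ZVP}{\DNN_{\rm ZVP}}
\newcommand{\Gc}{\Gamma_{\rm cv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-case gaps of doubly nonnegative relaxations\\and their generalizations}
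\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study how far the doubly nonnegative (DNN) relaxation of a nonconvex quadratic program, and its generalizations to symmetric cones, can fall below the optimal value, in units of the range of the objective.
Over polytopes defined by $n$ inequalities, the worst-case gap is $\Theta(\sqrt n)$ for concave objectives and $O(n^{2/3})$ for arbitrary ones.
In dimension $d$, a rounding procedure achieves the ratio $O(d^{2/3}\log^{1/3}n)$ for every quadratic program and approximates the diameter of the polytope within $O((d\log n)^{1/4})$.
For the Burer--Dong cone over any symmetric cone, whose simple factors have dimensions $n_h$ and ranks $r_h$, the gap for concave objectives equals $(\sum_h n_h^2/r_h)^{1/2}$ up to absolute constants.
The Nishijima--Nakata cone lies in the Burer--Dong cone, as they conjectured.
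Over products of nonnegative orthants, second-order cones, and positive semidefinite cones of total rank $r$, its gap is $O(r\log r)$ regardless of the dimension, which is optimal up to logarithms.
The gap of the Zuluaga--Vera--Pe\~na cone is infinite already in dimension three.
\end{abstract}

\section{Introduction}\label{sec:intro}
Minimizing a quadratic function $f$ over a compact affine section of a closed convex cone $\K$ is equivalent to a linear problem over the completely positive cone $\mathcal{CP}(\K)$~\cite{Burer2012}.
For $\K=\R^n_+$, this is quadratic programming (QP) over a polytope, and the standard tractable substitute for $\mathcal{CP}(\K)$ is the doubly nonnegative (DNN) cone $\DNN^n$.
For symmetric cones, Nishijima and Nakata~\cite{NN} examined three generalized DNN (GDNN) cones: the BD-type cone of Burer and Dong~\cite{BD2012}, the ZVP-type cone derived from Zuluaga, Vera, and Pe\~na~\cite{ZVP2006}, and the NN-type cone derived from their own hierarchy~\cite{NNh}.
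They asked how strong these relaxations are and answered through inclusions and experiments.
Neither yields a guarantee, and their two experiments rank the BD- and ZVP-type cones in opposite orders.

The present paper answers the question in the worst case.
The \emph{gap} $\Gamma$ of a relaxation is the least $\gamma\ge1$ such that, on every instance,
\begin{equation}
f_{\max}-f_{\rm relax}\le\gamma\,(f_{\max}-f_{\min}).\label{eq:gap}
\end{equation}
We write $\Gc$ when only concave objectives are admitted.

To our knowledge, the order of the gap was unknown even for $\DNN^n$.
This cone is exact for $n\le4$~\cite{Diananda1962}, whereas no semidefinite relaxation is exact over a symmetric cone of rank at least five~\cite{Nishijima2026}.
Good guarantees exist for special feasible sets, such as the simplex~\cite{BdK2002} and intersections of concentric ellipsoids or slabs with homogeneous objectives~\cite{NRT1999}.
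For a general polytope in $\R^d$, the classical ratio is $O(d^2)$~\cite{Vavasis1993,Ye1992}, and a constant ratio is out of reach unless NP has quasi-polynomial algorithms~\cite{BR1995}.
For the squared diameter, the ratio $d/\log d$ is optimal in the oracle model~\cite{BGKKLS2001}.
We know of no earlier polynomial-time ratio $d^{1-\epsilon}$ for either problem on general polytopes with polynomially many facets.

Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) covers every symmetric cone $\K$.
If its simple factors have dimensions $n_h$ and ranks $r_h$, and $n=\sum_hn_h$, then
\begin{equation}
\Gc(\BD(\K))=\Theta(\sqrt{\Omega}),\qquad
\Gamma(\BD(\K))=O((n\Omega)^{1/3}),\qquad
\Omega:=\sum_h\frac{n_h^2}{r_h},\label{eq:main}
\end{equation}
with absolute constants.
In particular, $\Gc(\DNN^n)=\Theta(\sqrt n)$ and $\Gamma(\DNN^n)=O(n^{2/3})$.
Rounding the DNN relaxation gives the ratio $O(d^{2/3}\log^{1/3}n)$ for general QP and $O(\sqrt{d\log n})$ for concave QP (Theorem~\ref{thm:round}).
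Combined with Section~\ref{sec:other}, \eqref{eq:main} gives the following values of $\Gc$.
\begin{center}
\begin{tabular}{lccc}
\hline
$\K$ & ZVP & BD & NN\\ \hline
$\R^n_+$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$\\
$\R_+\times\mathbb{L}^n$ & $\infty$ & $\Theta(n)$ & $\Theta(1)$\\
$\R_+\times\mathbb{S}^r_+$ & $\infty$ & $\Theta(r^{3/2})$ & $r^{1+o(1)}$\\ \hline
\end{tabular}
\end{center}

The upper bounds rest on the feature by which Burer and Dong defined their cone: the columns of a feasible matrix are themselves feasible points.
We combine it with second-order optimality at the minimizer of $f$ plus a barrier, a device reminiscent of regularization in discrepancy theory~\cite{PV2023}.
The Gaussian step of our rounding follows~\cite{NRT1999}.
The lower bounds use Euclidean sections in the manner of Kashin~\cite{Kashin1977}, and the exponent $3/2$ also occurs for tensor norms on trace classes~\cite{ALPSW2020}.

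Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:relax} defines the relaxations.
Section~\ref{sec:BD} treats the DNN and BD-type cones, and Section~\ref{sec:other} treats the other two.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\mathbb{L}^n$ for the second-order cone and $\mathbb{S}^r_+$ for the cone of real positive semidefinite matrices of order $r$.
Euclidean and Frobenius norms are denoted by $|\cdot|$, the operator norm by $\|\cdot\|$, the trace of an operator by $\Tr$, and expectation by $\Ex$.
The operator $x\otimes y$ maps $s$ to $\ip ys x$.
For a quadratic form $f$, the associated symmetric bilinear form is $f(x,y)$.
SOS stands for sum of squares, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{Euclidean Jordan algebra and symmetric cone}
Let $\E$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, inner product $\ip xy=\tr(x\circ y)$, and self-dual cone of squares $\K$.
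We write $x\preceq y$ for $y-x\in\K$.
The simple factors $\E_1,\dots,\E_N$ have cones $\K_h$, dimensions $n_h$, and ranks $r_h$.
The following facts are standard; see~\cite{FK1994}, and~\cite{SS2008} for (J3).
\begin{enumerate}[(J1)]
\item Each $y$ has a spectral decomposition $\sum_i\lambda_ic_i$ and an orthogonal Peirce decomposition $\E=\bigoplus_{i\le j}\E_{ij}$.
The operator $L(y)\colon z\mapsto y\circ z$ acts on $\E_{ij}$ as $(\lambda_i+\lambda_j)/2$.
A unit vector of $\E_{ij}$ is a difference $b^+-b^-$ with $b^\pm\in\K$ and $\tr(b^++b^-)\le\sqrt2$.
\item On $\E_h$, we have $\Tr L(y)=(n_h/r_h)\tr y$.
\item For an integer $m$, the gradient of $\tr y^{m+1}$ is $(m+1)y^m$.
The derivative of $y\mapsto y^m$ acts on $\E_{ij}$ as the divided difference of $\lambda^m$ at $\lambda_i,\lambda_j$.
\item Let $P(a):=2L(a)^2-L(a^2)$. Then $P(P(a)z)=P(a)P(z)P(a)$.
If $a\in\setint\K$, then $P(a)$ is an automorphism of $\K$ that maps $a^{-2}$ to $e$.
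\item If $\mu\in\K$ has support idempotent $c$, then $\K\cap(e-c)^\perp$ is the symmetric cone of a subalgebra, and it contains $\mu$ in its relative interior.
Passing to this subalgebra does not increase $n$, $r$, or $\Omega$, because $n_h/r_h=1+d_h(r_h-1)/2$ and the Peirce constants $d_h$ are inherited.
\end{enumerate}

\section{Generalized Doubly Nonnegative Relaxation}\label{sec:relax}
\subsection{Three cones and their gaps}
As in~\cite{BD2012,NN}, let
\begin{align*}
\BD(\K)&:=\{X\text{ positive semidefinite}\mid Xs\in\K\text{ for all }s\in\K\},\\
\NN(\K)&:=\{Q\mid \ip{x^2}{Qx^2}\text{ is an SOS in }x\}^*.
\end{align*}
The ZVP-type cone is recalled in Section~\ref{subsec:ZVP}.
All three cones equal $\DNN^n$ when $\K=\R^n_+$.

An \emph{instance} consists of an affine subspace $\mathcal A\not\ni0$ such that $F:=\K\cap\mathcal A$ is nonempty and compact, and a quadratic function $f$ on $\mathcal A$.
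Let $f_{\min}$ and $f_{\max}$ be its extreme values on $F$.
Let $V$ be the span of $\mathcal A$, choose $u$ with $\ip ux=1$ on $\mathcal A$, and put $V_0:=V\cap u^\perp$.
We homogenize $f$ as $f(x)=\ip x{Qx}$.
The relaxation by a cone $\mathcal D$ is
\begin{equation}
f_{\rm relax}:=\inf\{\ip QX\mid X\in\mathcal D,\ \operatorname{range}X\subseteq V,\ \ip u{Xu}=1\}.\label{eq:relax}
\end{equation}
The usual formulation with a bordered matrix is the case of the cone $\R_+\times\K$.
A polytope defined by $n$ inequalities becomes a section of $\R^n_+$ through its slack variables.
Then \eqref{eq:relax} with $\DNN^n$ is the semidefinite relaxation with all pairwise products of the inequalities.

\begin{definition}
The gap $\Gamma(\mathcal D)$ is the least $\gamma\in[1,\infty]$ for which \eqref{eq:gap} holds on all instances.
The gap $\Gc(\mathcal D)$ is defined in the same way with $f$ concave on $\mathcal A$.
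\end{definition}

We may shift and rescale $f$.
Hence, to bound a gap by $1+\gamma$, it suffices to prove $\ip QX\ge-\gamma$ for all feasible $X$ whenever $0\le f\le1$ on $F$.

The next inclusion was conjectured in~\cite[Section~5.1]{NN} for products of an orthant and second-order cones.

\begin{proposition}\label{prop:conj}
For every symmetric cone, $\NN(\K)\subseteq\BD(\K)$.
\end{proposition}
\begin{proof}
For $s\in\K$, the quadratic form $\ip s{x^2}=\ip x{L(s)x}$ is positive semidefinite.
Thus $\ip s{x^2}\ip{s'}{x^2}$ is an SOS for $s,s'\in\K$, and so is $\ip v{x^2}^2$ for all $v$.
Dualizing gives $\ip s{Xs'}\ge0$ and $\ip v{Xv}\ge0$.
\end{proof}

\subsection{Normal form of a feasible matrix}
\begin{lemma}\label{lem:column}
Let $X\in\BD(\K)$ be feasible for \eqref{eq:relax}, and let $\mu:=Xu$.
If $\ip v\cdot\ge0$ on $F$, then $Xv\in\ip\mu vF$.
In particular, $\mu\in F$.
Moreover, the range of $X$ lies in the subalgebra associated with $\mu$ in (J5).
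\end{lemma}
\begin{proof}
If a nonzero $x\in\K\cap V$ had $\ip ux\le0$, then $x-\ip uxx_0$ with $x_0\in F$ would be a recession direction of $F$.
Hence $\K\cap V=\R_+F$.
For $s\in\K$, we have $Xs\in\K\cap V$, so $\ip s{Xv}=\ip{Xs}v\ge0$.
Therefore $Xv\in\K\cap V$, and $\ip u{Xv}=\ip\mu v$.
Taking $v=e-c$ gives $X(e-c)=0$, so $X\K\subseteq\K\cap(e-c)^\perp$.
\end{proof}

We restrict the instance to this subalgebra, which can only shrink $F$, and apply $P(\mu^{-1/2})$.
The BD-type cone is invariant under automorphisms, so we may assume that $Xu=e$.
Then $C:=X-e\otimes e$ is positive semidefinite by the Cauchy--Schwarz inequality, and its range lies in $V_0$.
Diagonalizing $C^{1/2}QC^{1/2}$, we write $C=\sum_lz_l\otimes z_l$ with $z_l\in V_0$ and $f(z_l,z_m)=0$ for $l\ne m$.
Let $z_1,\dots,z_k$ be the vectors on which $f$ is negative, and define
\[
Z\beta:=\sum_{l\le k}\beta_lz_l\quad(\beta\in\R^k),\qquad S:=\Diag(-f(z_1),\dots,-f(z_k)).
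\]
Note that $k$ is at most the number of negative eigenvalues of $f$ on $V_0$.
We have
\begin{equation}
\ip QX\ge f(e)-\Tr S,\qquad f(Z\beta)=-\beta^\top S\beta,\qquad f(Z\beta,Cs)=-\beta^\top SZ^*s.\label{eq:normal}
\end{equation}
It remains to bound $\Tr S$.

\section{Analysis on the DNN and BD-Type Cones}\label{sec:BD}
Throughout this section, $\theta:=1/2$ if $f$ is concave on $\mathcal A$, and $\theta:=1$ otherwise.

\subsection{Upper bound}
The first lemma says that the ``rows'' of $Z$ are short.

\begin{lemma}\label{lem:rows}
In the normal form, $2Z\beta\in F-F$ whenever $|\beta|\le1$.
If $0\le f\le1$ on $F$, then $|S^\theta Z^*s|\le2\tr s$ for all $s\in\K$.
\end{lemma}
\begin{proof}
Suppose that $\ip v\cdot$ has range $[a,b]$ on $F$.
By Lemma~\ref{lem:column},
\[
0\le\ip{v-au}{X(bu-v)}=(\ip ve-a)(b-\ip ve)-\ip v{Cv}.
\]
Thus $\ip v{Z\beta}^2\le\ip v{Cv}\le(b-a)^2/4$.
Since $b-a$ is the support function of $F-F$ at $v$, the first claim follows.

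For $x,x',y,y'\in F$, we have
\begin{equation}
f(x-x',y-y')=2\left[f\Big(\frac{x+y}2\Big)-f\Big(\frac{x+y'}2\Big)-f\Big(\frac{x'+y}2\Big)+f\Big(\frac{x'+y'}2\Big)\right],\label{eq:four}
\end{equation}
so $|f(\cdot,\cdot)|\le4$ on $(F-F)\times(F-F)$.
We may assume that $\tr s=1$.
Then $Xs\in F$ and $Cs=Xs-e\in F-F$.
Hence $|f(Z\beta,Cs)|\le2$ for $|\beta|\le1$, which means $|SZ^*s|\le2$ by \eqref{eq:normal}.
If $f$ is concave, then $f(z_l)=0$ for $l>k$, and $|S^{1/2}Z^*s|^2=-f(Cs)\le4$.
\end{proof}

The second lemma bounds the negative curvature of $f$ by a diagonal operator of small trace.

\begin{lemma}\label{lem:curv}
Suppose that $e\in F$ and $0\le f\le1$ on $F$.
Then there is an operator $D=\sum_jd_j\,b_j\otimes b_j$, where $(b_j)$ is an orthonormal basis adapted to a Peirce decomposition and $d_j\ge0$, such that
\[
\sum_jd_j\le2\sqrt{3\Omega}\qquad\text{and}\qquad-f(z)\le|Dz|^2\quad(z\in V_0).
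\]
\end{lemma}
\begin{proof}
Let $\delta_h:=n_h/r_h$ and $\Psi(y):=\sum_h\delta_h^2\tr y_h^{-2}$, so that $\Psi(e)=\Omega$.
Since $\Psi$ tends to infinity at the boundary of $\K$, the function $f+\Psi/\Omega$ has a minimizer $y$ on $F\cap\setint\K$.
Comparison with $e$ gives $\Psi(y)\le2\Omega$.
Second-order optimality gives $-2f(z)\le\nabla^2\Psi(y)[z,z]/\Omega$ on $V_0$.

Put $a=1/\lambda_i$ and $b=1/\lambda_j$.
By (J3), the Hessian of $\tr y^{-2}$ acts on $\E_{ij}$ as
\[
2ab(a^2+ab+b^2)\le6\Big(\frac{a^2+b^2}2\Big)^2,
\]
and $(a^2+b^2)/2$ is the eigenvalue of $L(y^{-2})$ there.
Thus $D:=\sqrt{3/\Omega}\,\bigoplus_h\delta_hL(y_h^{-2})$ satisfies $-f(z)\le|Dz|^2$.
By (J2), $\Tr D=\sqrt{3/\Omega}\,\Psi(y)\le2\sqrt{3\Omega}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every symmetric cone,
\[
\Gc(\BD(\K))\le1+10\sqrt\Omega,\qquad\Gamma(\BD(\K))\le1+5(n\Omega)^{1/3}.
\]
\end{theorem}
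\begin{proof}
Let $0\le f\le1$ on $F$, and let $X$ be in the normal form.
Lemma~\ref{lem:curv} gives $|S^{1/2}\beta|\le|DZ\beta|$ for all $\beta$.
Hence $S^{1/2}=MDZ$ for some $M\colon\E\to\R^k$ with $\|M\|\le1$.
By Lemma~\ref{lem:rows} and (J1), $|S^\theta Z^*b_j|\le2\sqrt2$.
Therefore,
\[
\Tr S^{\theta+1/2}=\Tr(S^\theta Z^*DM^*)=\sum_jd_j\ip{S^\theta Z^*b_j}{Mb_j}\le2\sqrt2\cdot2\sqrt{3\Omega}=\sqrt{96\,\Omega}.
\]
For $\theta=1/2$, this says $\Tr S\le10\sqrt\Omega$.
For $\theta=1$, H\"older's inequality gives $\Tr S\le k^{1/3}(96\,\Omega)^{1/3}\le5(n\Omega)^{1/3}$.
We conclude by \eqref{eq:normal}.
\end{proof}

\subsection{Rounding when $\K$ is a nonnegative orthant}
At the price of a logarithm, the argument becomes an algorithm whose ratio depends on the objective rather than on the number of inequalities.

\begin{theorem}\label{thm:round}
Let $\K=\R^n_+$, and suppose that $f$ has at most $k$ negative eigenvalues on $V_0$.
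Given a feasible $X\in\DNN^n$, a randomized procedure using two eigendecompositions and at most $n$ linear programs returns $\hat x\in F$ such that, with probability at least $1/24$,
\[
f_{\max}-\ip QX\le\gamma\,(f_{\max}-f(\hat x)),\qquad
\gamma:=\begin{cases}1+4(k\ln48n)^{1/2}&\text{if $f$ is concave},\\1+3k^{2/3}(\ln48n)^{1/3}&\text{in general}.\end{cases}
\]
\end{theorem}
\begin{proof}
Pass to the normal form, in which $e=\mathbf1$, and let $e_j$ be the coordinate vectors.
If $Z$ has no columns, return $e$.
Otherwise, form the following list of points of $F$.
\begin{itemize}
\item Include $e$, all columns $Xe_j$, and all midpoints $(Xe_j+e)/2$.
\item If $\theta=1$, let $\beta_j$ be a unit vector parallel to $SZ^*e_j$.
Find $y_j^\pm\in F$ with $y_j^+-y_j^-=2Z\beta_j$ by linear programming; they exist by Lemma~\ref{lem:rows}.
Include $(y_j^\pm+Xe_j)/2$ and $(y_j^\pm+e)/2$.
\item Draw a standard Gaussian vector $g$, put $z:=ZS^\theta g$, and include $e\pm z/\|z\|_\infty$.
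\end{itemize}
Let $\hat x$ minimize $f$ on the list, and let $R:=f_{\max}-f(\hat x)$.
The values of $f$ on the list lie in an interval of length $R$.
As in Lemma~\ref{lem:rows}, identity~\eqref{eq:four} gives $\rho:=\max_j|S^\theta Z^*e_j|\le2R^\theta$.
The parallelogram law at $e$ gives
\[
g^\top S^{2\theta+1}g=-f(z)\le R\|z\|_\infty^2.
\]
By the Paley--Zygmund inequality, the left-hand side is at least $\frac12\Tr S^{2\theta+1}$ with probability at least $1/12$.
Each coordinate of $z$ is Gaussian with variance at most $\rho^2$, so $\|z\|_\infty^2\le2\rho^2\ln48n$ except with probability $1/24$.
On both events, $\Tr S^{2\theta+1}\le16R^{2\theta+1}\ln48n$.
H\"older's inequality then gives $\Tr S\le(\gamma-1)R$.
Finally, $f_{\max}-\ip QX\le R+\Tr S$ by \eqref{eq:normal}.
\end{proof}

\begin{corollary}
For a polytope in $\R^d$ defined by $n$ inequalities, the DNN relaxation followed by this rounding approximates every QP with ratio $O(d^{2/3}\log^{1/3}n)$ and every concave QP with ratio $O(\sqrt{d\log n})$.
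It approximates the Euclidean diameter within the factor $O((d\log n)^{1/4})$.
\end{corollary}
\begin{proof}
An optimal $X$ has $\ip QX\le f_{\min}$, so $f_{\max}-f(\hat x)\ge(f_{\max}-f_{\min})/\gamma$ with $k\le d$.
Repetition amplifies the success probability.
For the diameter, minimize $-|y-y'|^2$ over pairs of points of the polytope; here $f_{\max}=0$.
\end{proof}

\subsection{Lower bound}
We first treat one simple factor at a time and then couple the factors.

\begin{lemma}\label{lem:block}
For each $h$, there exist a nonzero $a_h\in\K_h$, a linear map $T_h\colon\R^{q_h}\to\E_h$ with $q_h\ge0$, and $\eta_h\ge0$ such that
\begin{enumerate}[(a)]
\item $ta_h+T_hb\in\K_h$ implies $|b|\le t$;
\item $a_h\otimes a_h+\eta_hT_hT_h^*\in\BD(\K_h)$;
\item $g_h:=1+\eta_hq_h\ge c\,n_h/\sqrt{r_h}$, where $c>0$ is absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
For a second-order cone, take $a_h=(1,0)$, $T_hb=(0,b)$, and $\eta_h=1$.
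The operator in (b) is a multiple of the identity, and $g_h=n_h$.

Suppose that the rank $p:=r_h$ is large.
Then $\E_h$ consists of real, complex, or quaternion Hermitian matrices.
Thus $n_h\le2p^2$, and it suffices to work in the subalgebra $\mathbb S^p$.
Take $q$, $G_j$, and $c_0$ from Lemma~\ref{lem:random}.
Put $a_h=I$, $T_hb=8p^{-1/2}\sum_jb_jG_j$, and $\eta_h=p^{3/2}/(64c_0q)$.
Part (i) of that lemma gives (a).
Part (ii) gives $\eta_h\ip{vv^\top}{T_hT_h^*(ww^\top)}\ge-1$ for unit vectors $v,w$, which is (b).
Moreover, $g_h\ge p^{3/2}/(64c_0)$.

Only finitely many simple algebras remain, and for them we take $q_h=0$.
\end{proof}

By (a), the map $(t,b)\mapsto ta_h+T_hb$ is injective.

\begin{lemma}\label{lem:signs}
Let $\beta\in\R^l_+$ be a unit vector, and let $m:=256l$.
There exists $A\in\{\pm1\}^{m\times l}$ such that $\|A\tau\|_1\ge m|\tau|/5$ for all $\tau\in\R^l$, and $B:=A\Diag(\beta)A^\top$ satisfies $\sum_{i,j}|B_{ij}|\le6m^2$.
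\end{lemma}
\begin{proof}
Choose independent uniform signs.
Khintchine's inequality gives $\Ex\|A\tau\|_1\ge m|\tau|/\sqrt3$.
By symmetrization and the contraction principle~\cite[Theorem~4.12]{LT1991},
\[
\Ex\sup_{|\tau|\le1}\big(\Ex\|A\tau\|_1-\|A\tau\|_1\big)\le2\sqrt{lm}=m/8.
\]
With probability at least $2/3$, the supremum is at most $3m/8$, and $1/\sqrt3-3/8>1/5$.
Next, $\Ex|B_{ij}|\le|\beta|=1$ for $i\ne j$, and $B_{ii}\le\sqrt l$.
Thus $\Ex\sum_{i,j}|B_{ij}|\le2m^2$, and the second property also holds with probability at least $2/3$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c'>0$ such that $\Gc(\BD(\K))\ge c'\sqrt\Omega$ for every symmetric cone.
\end{theorem}
\begin{proof}
Order the factors so that $g_1\ge\dots\ge g_N$.
By Lemma~\ref{lem:block}, $\sum_hg_h^2\ge c^2\Omega$.

If $N<513$, take $\mathcal A=\{a_1+T_1b\}$ and $f=-|b|^2$.
Then $f_{\max}=0$, $f_{\min}\ge-1$, and $f_{\rm relax}\le1-g_1$.
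The gap is at least $\max\{1,g_1-1\}\ge g_1/2$, which suffices.

Otherwise, let $l:=\lfloor N/513\rfloor$, $g:=(g_1,\dots,g_l)$, and $\beta:=g/|g|$.
Note that $|g|^2\ge c^2\Omega/1026$.
Take $m$, $A$, and $B$ from Lemma~\ref{lem:signs}, and put $W:=\sum_{i,j}|B_{ij}|$.
At least $2m$ factors lie beyond the first $l$.
We use one ray in each of $2m$ such factors as a half-line, with coordinate $p_i^+$ or $p_i^-$, and set all unused components to zero.
Define $\mathcal A$ by
\[
x_h=(\beta_h+\tau_h)a_h+T_hb_h\quad(h\le l),\qquad p_i^\pm=1+\xi_i\pm(A\tau)_i\quad(i\le m),
\]
where $\tau$, $b=(b_h)_h$, and $\xi$ are free apart from $\sum_i\xi_i=2\sqrt W$.
Let $f:=-|\tau|^2-|b|^2$.
On $F$, we have $\|A\tau\|_1\le m+2\sqrt W\le6m$ and $|b_h|\le\beta_h+\tau_h$.
Hence $|\tau|\le30$ and $|b|\le31$.
Thus $F$ is compact, $f_{\max}=0$, and $f_{\min}\ge-1861$.

We now define a random point $x$ of $\mathcal A$, which need not lie in $\K$.
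Let $\tau$, $b_h$, and $\xi$ be independent, where $\tau$ and $b_h$ are centered Gaussians with covariances $\Diag(\beta)$ and $\beta_h\eta_hI$.
Let $\xi=\sqrt W(e_i+e_j)$, where the ordered pair $(i,j)$ is drawn with probability $|B_{ij}|/W$.
Then $\xi\ge0$ and $\Ex\xi_i\xi_j\ge|B_{ij}|$ for all $i,j$.
The blocks of $X:=\Ex\,x\otimes x$ satisfy, for any choice of signs,
\begin{align*}
\Ex\,p_i^\pm p_j^\pm&\ge\Ex\xi_i\xi_j-|B_{ij}|\ge0,\\
\Ex\,p_i^\pm x_h&=\beta_h(1+\Ex\xi_i\pm A_{ih})a_h\in\K_h,\\
\Ex\,x_h\otimes x_{h'}&=\beta_h\beta_{h'}\,a_h\otimes a_{h'}\qquad(h\ne h'),\\
\Ex\,x_h\otimes x_h&=\beta_h^2\,a_h\otimes a_h+\beta_h(a_h\otimes a_h+\eta_hT_hT_h^*).
\end{align*}
Therefore, $X\in\BD(\K)$, and $X$ is feasible for \eqref{eq:relax}.
Its value is $-\sum_h\beta_h(1+\eta_hq_h)=-|g|$.
The gap is thus at least $|g|/1861$.
\end{proof}

\section{Analysis on the NN- and ZVP-Type Cones}\label{sec:other}
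In this section, as in~\cite{NN}, $\K$ is a product of half-lines, second-order cones, and real positive semidefinite cones.

\subsection{NN-type cone}
The BD-type gap grows with the dimension.
The following inequality removes this dependence for the NN-type cone.

\begin{lemma}\label{lem:reduction}
If $X=\sum_jz_j\otimes z_j\in\NN(\K)$, then $\sum_jP(z_j)w\preceq Xw$ for all $w\in\K$.
\end{lemma}
\begin{proof}
It suffices to show that $\ip sz\ip wz-\ip s{P(z)w}$, evaluated at $z=x^2$, is an SOS whenever $s$ and $w$ generate extreme rays of $\K$.
If they lie in different factors, the second term vanishes, and the first is an SOS as in Proposition~\ref{prop:conj}.
On a half-line, the expression is zero.
On a second-order cone, it equals $\det(x)^2\ip s{\tilde w}$, where $\tilde w:=(w_1,-w_2,-w_3,\dots)$ lies in the cone.
On a positive semidefinite cone, with $s=aa^\top$ and $w=bb^\top$, it equals $|xa|^2|xb|^2-\ip{xa}{xb}^2$, which is an SOS by Lagrange's identity.
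\end{proof}

\begin{theorem}\label{thm:NNupper}
If $\K$ has rank $r$, then $\Gamma(\NN(\K))\le1+3r(1+\ln r)$.
\end{theorem}
\begin{proof}
Let $0\le f\le1$ on $F$, and let $X=\sum_jz_j\otimes z_j$ be feasible.
By Proposition~\ref{prop:conj} and Lemma~\ref{lem:column}, we may pass to a subalgebra in which $\mu=Xu$ is interior.
The inequality of Lemma~\ref{lem:reduction} remains valid there.

We first apply a Sinkhorn-type scaling (cf.~\cite{Gurvits2004}).
Since $\ip w{Xw}\ge\ip\mu w^2$, the function $\frac12\ip w{Xw}-\ln\det w$ has a minimizer $w\in\setint\K$, and $Xw=w^{-1}$.
Transform the instance and the $z_j$ by $P(w^{1/2})$.
By (J4), we obtain
\[
Xe=e,\qquad\sum_jz_j^2\preceq e.
\]
In particular, $e\in\K\cap V$, and $\ip ue^2=\ip u{Xe}^2\le\ip e{Xe}\le r$.

Let $G:=\sum_jg_jz_j$ with independent standard Gaussians $g_j$, and let $\rho$ be the largest absolute eigenvalue of $G$.
Then $\rho e\pm G\in\K\cap V$, where $0\le f(x)\le\ip ux^2$.
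The parallelogram law gives $f(G)\ge-\rho^2f(e)\ge-r\rho^2$.
Hence $\ip QX=\Ex f(G)\ge-r\,\Ex\rho^2$.

To estimate $\rho$, we adapt the usual proof of the noncommutative Khintchine inequality~\cite{vH2017}.
By convexity, the divided difference of $\lambda^{2m-1}$ at $\lambda,\lambda'$ is at most $(2m-1)(\lambda^{2m-2}+\lambda'^{2m-2})/2$.
Gaussian integration by parts and (J3) therefore give
\[
\Ex\tr G^{2m}=\sum_j\Ex\,g_j\ip{z_j}{G^{2m-1}}\le(2m-1)\,\Ex\Big\langle G^{2m-2},\sum_jz_j^2\Big\rangle\le(2m-1)\,\Ex\tr G^{2m-2}.
\]
Thus $\Ex\rho^{2m}\le r(2m-1)!!\le rm^m$.
The choice $m=\lfloor\ln r\rfloor+1$ yields $\Ex\rho^2\le3(1+\ln r)$.
\end{proof}

\begin{theorem}\label{thm:NNlower}
There is an absolute constant $c''>0$ such that $\Gc(\NN(\K))\ge c''r/\sqrt{\ln r}$ whenever $\K$ has a factor $\mathbb S^r_+$ with $r\ge2$.
\end{theorem}
\begin{proof}
We may assume that $r$ is large.
Let $p:=\lfloor r/2\rfloor$, and take $q$, $G_j$, $\Delta$, and $c_0$ from Lemma~\ref{lem:random}.
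Put $t:=\lceil4c_0\sqrt{\ln p}\,\rceil+1\le r-p$.
Let $\mathcal A$ consist of the matrices $\Diag(Y,Y',O)$ with
\[
Y=I_p+\sum_jb_jG_j,\qquad Y'\in\mathbb S^t,\qquad\tr Y'=\tr Y,
\]
the other factors being zero, and let $f:=-|b|^2$.
Then $F$ is compact, $f_{\max}=0$, and $f_{\min}\ge-64/p$.

For a tensor $B$ of order four, put $\widehat B_{abcd}:=B_{abcd}+B_{acbd}+B_{adbc}$.
Define
\[
B:=\frac2{t-1}\Big(\Delta-\frac{\widehat\Delta}{t+2}\Big).
\]
Since $\widehat\Delta$ is fully symmetric, $(t-1)B+\widehat B=2\Delta$.
Each flattening of $B$ has norm at most $4c_0\sqrt{\ln p}/(t-1)\le1$.

Let $H$ be a $p\times t$ matrix of indeterminates.
Define a linear functional $\Lambda$ on quartic forms in $H$ by letting $\Lambda(H_{ai}H_{bj}H_{ck}H_{dl})$ be the corresponding standard Gaussian moment plus
\[
\delta_{ij}\delta_{kl}B_{abcd}+\delta_{ik}\delta_{jl}B_{acbd}+\delta_{il}\delta_{jk}B_{adbc}.
\]
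This expression is symmetric in the four factors, so $\Lambda$ is well defined.
For the quadratic form in $H$ with matrix $M\in\mathbb S^{pt}$, the value of $\Lambda$ on its square is $(\Tr M)^2+\phi(M)$.
Here $\phi(M)$ is $2|M|^2$ plus the contributions of the three displayed terms.

We claim that $\phi\ge0$.
The form $\phi$ is invariant under the orthogonal group acting on the columns of $H$.
Hence it splits along the fixed subspace, which consists of the Kronecker products $U\otimes I_t$, and its orthogonal complement.
On the complement, the first displayed term contributes zero, and each of the other two contributes at least $-|M|^2$.
On the fixed subspace,
\[
\phi(U\otimes I_t)=t\big[2|U|^2+((t-1)B+\widehat B)(U,U)\big]=\frac{2t}q\sum_j\ip U{G_j}^2.
\]
This proves the claim, so $\Lambda$ is nonnegative on SOS forms.

Let $x$ be the matrix $t^{-1/2}\left(\begin{smallmatrix}O&H\\H^\top&O\end{smallmatrix}\right)$, padded with zeros.
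Then $X:=\Lambda(x^2\otimes x^2)$ belongs to $\NN(\K)$.
We have $x^2=\Diag(Y,Y',O)$ with $Y=HH^\top/t$ and $\tr Y'=\tr Y$, and
\[
\Lambda(\ip UY^2)=(\tr U)^2+\frac2{tq}\sum_j\ip U{G_j}^2\qquad(U\in\mathbb S^p).
\]
The matrices $I,G_1,\dots,G_q$ are linearly independent by Lemma~\ref{lem:random}(i).
Letting $U$ run over the orthogonal complement of their span and over a dual basis, we see that $X$ is feasible for \eqref{eq:relax} and has value $-2/t$.
The gap is thus at least $p/(32t)$.
\end{proof}

\subsection{ZVP-type cone}\label{subsec:ZVP}
Call a coordinate \emph{signed} if it is an orthant coordinate, the first coordinate of a second-order cone, or a diagonal entry of a matrix factor.
By~\cite[Section~4]{NN}, $\ZVP(\K)$ consists of the positive semidefinite $X$ that have nonnegative inner product with the following forms: products of two signed coordinates, the Lorentz forms of the second-order factors, and the principal minors of order two of the matrix factors.

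\begin{example}[infinite gap]
Suppose that $\K$ has a half-line factor and a factor $\mathbb L^m$ or $\mathbb S^m_+$ with $m\ge2$.
For $\epsilon>0$, let $\mathcal A$ be the line parametrized by $t$ whose components in these factors are
\[
1+\epsilon-t\qquad\text{and}\qquad(t,1,0,\dots,0)\ \text{ or }\ \Diag\left(\left(\begin{smallmatrix}t&1\\1&t\end{smallmatrix}\right),O\right),
\]
all other components being zero.
Then $F$ is given by $1\le t\le1+\epsilon$.
The concave function $f=-(1+\epsilon-t)^2$ has $f_{\max}=0$ and $f_{\min}=-\epsilon^2$.
Let $t=1+\epsilon$ with probability $(1+\epsilon)^{-2}$, and let $t=0$ otherwise.
All signed coordinates are nonnegative, and $\Ex(t^2-1)=0$.
Hence the second moment matrix lies in $\ZVP(\K)$, and its value is $-2\epsilon-\epsilon^2$.
Letting $\epsilon\to0$ gives $\Gc(\ZVP(\K))=\infty$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to absolute constants, the gap of the DNN and BD-type relaxations for concave objectives over every symmetric cone.
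For general QP, the same method gives a ratio sublinear in the number of inequalities.
On $\R_+\times\mathbb L^n$ and $\R_+\times\mathbb S^r_+$, the three GDNN cones have gaps of different orders: the NN-type cone is the strongest, and the ZVP-type cone offers no guarantee.

Two questions remain.
For indefinite objectives, we have only placed $\Gamma(\DNN^n)$ between the orders $n^{1/2}$ and $n^{2/3}$.
For the NN-type cone, Theorems~\ref{thm:NNupper} and~\ref{thm:NNlower} differ by logarithmic factors, and we have not determined the gap for products of many nonpolyhedral factors.

\begin{appendices}
\section{Random Matrices Used in the Lower Bounds}
A \emph{flattening} of a tensor of order four is the matrix obtained by using two indices for rows and the other two for columns.

\begin{lemma}\label{lem:random}
There is an absolute constant $c_0$ with the following property.
For all large $p$ and $q:=\lfloor p^2/16\rfloor$, there exist $G_1,\dots,G_q\in\mathbb S^p$ such that, with
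\[
\Delta_{abcd}:=\frac1q\sum_j(G_j)_{ab}(G_j)_{cd}-\frac{\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}2,
\]
\begin{enumerate}[(i)]
\item $tI+\sum_jb_jG_j\in\mathbb S^p_+$ implies $|b|\le8t/\sqrt p$;
\item $|\Delta(v,v,w,w)|\le c_0/\sqrt p$ for all unit vectors $v,w$;
\item every flattening of $\Delta$ has operator norm at most $c_0\sqrt{\ln p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G,G_1,\dots,G_q$ be independent standard Gaussian vectors in the Euclidean space $\mathbb S^p$, so that $\Ex\Delta=0$.
We show that each property holds with probability at least $0.9$.
The standard estimates below can be found in~\cite{Vershynin2018}.

(i) The norm $|Y_-|$ of the negative part of $Y$ is the support function of a subset of the unit ball.
By symmetry, $\Ex|G_-|^2=p(p+1)/4$.
The Gaussian Poincar\'e inequality then gives $\Ex|G_-|\ge p/2$.
By Gordon's min--max inequality~\cite{Gordon1985},
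\[
\Ex\min_{|b|=1}\Big|\Big(\sum_jb_jG_j\Big)_-\Big|\ge\Ex|G_-|-\sqrt q-1\ge\frac p4-1.
\]
The minimum is a $1$-Lipschitz function of the $G_j$, so it exceeds $p/8$ with probability tending to one.
On the other hand, $tI+Y\in\mathbb S^p_+$ implies $|Y_-|\le\max\{t,0\}\sqrt p$.
This gives (i) for $t\ge0$, and it excludes $t<0$.

(ii) For fixed unit vectors, $\Delta(v,v',w,w')$ is an average of $q$ independent centered variables with bounded subexponential norms.
By Bernstein's inequality, it exceeds $\lambda\le1$ in absolute value with probability at most $2\exp(-c_1q\lambda^2)$, where $c_1>0$ is absolute.
Take $\lambda=c_0/(2\sqrt p)$ and a $1/8$-net of size at most $17^p$ in each argument.
For large $c_0$, the union bound applies.
The supremum over the spheres is at most twice the maximum over the nets.

(iii) The flattening $(ab|cd)$ is the deviation of a sample covariance from its mean, with $q$ proportional to $\dim\mathbb S^p$.
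Its expected norm is $O(1)$.
Each of the other flattenings has the same norm as $q^{-1}\sum_j(G_j\otimes G_j-\Ex\,G\otimes G)$, where $\otimes$ is the Kronecker product.
By symmetrization and the noncommutative Khintchine inequality~\cite{vH2017}, its expected norm is at most
\[
O\big(q^{-1}\sqrt{\ln p}\big)\,\Big(\sum_j\Ex\|G_j\|^4\Big)^{1/2}=O\big(p\sqrt{\ln p}/\sqrt q\big)=O(\sqrt{\ln p}),
\]
because $\Ex\|G\|^4=O(p^2)$.
Markov's inequality completes the proof.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem{ALPSW2020}G. Aubrun, L. Lami, C. Palazuelos, S.J. Szarek, and A. Winter: Universal gaps for XOR games from estimates on tensor norm ratios. \textit{Communications in Mathematical Physics}, \textbf{375} (2020), 679--724.
\bibitem{BR1995}M. Bellare and P. Rogaway: The complexity of approximating a nonlinear program. \textit{Mathematical Programming}, \textbf{69} (1995), 429--441.
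\bibitem{BdK2002}I.M. Bomze and E. de Klerk: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. \textit{Journal of Global Optimization}, \textbf{24} (2002), 163--185.
\bibitem{BGKKLS2001}A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, and M. Simonovits: Deterministic and randomized polynomial-time approximation of radii. \textit{Mathematika}, \textbf{48} (2001), 63--105.
\bibitem{Burer2012}S. Burer: Copositive programming. In \textit{Handbook on Semidefinite, Conic and Polynomial Optimization} (Springer, 2012), 201--218.
\bibitem{BD2012}S. Burer and H. Dong: Representing quadratically constrained quadratic programs as generalized copositive programs. \textit{Operations Research Letters}, \textbf{40} (2012), 203--206.
\bibitem{Diananda1962}P.H. Diananda: On non-negative forms in real variables some or all of which are non-negative. \textit{Proceedings of the Cambridge Philosophical Society}, \textbf{58} (1962), 17--25.
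\bibitem{FK1994}J. Faraut and A. Kor\'anyi: \textit{Analysis on Symmetric Cones} (Clarendon Press, 1994).
\bibitem{Gordon1985}Y. Gordon: Some inequalities for Gaussian processes and applications. \textit{Israel Journal of Mathematics}, \textbf{50} (1985), 265--289.
\bibitem{Gurvits2004}L. Gurvits: Classical complexity and quantum entanglement. \textit{Journal of Computer and System Sciences}, \textbf{69} (2004), 448--484.
\bibitem{vH2017}R. van Handel: Structured random matrices. In \textit{Convexity and Concentration} (Springer, 2017), 107--156.
\bibitem{Kashin1977}B.S. Kashin: Diameters of some finite-dimensional sets and classes of smooth functions. \textit{Mathematics of the USSR-Izvestiya}, \textbf{11} (1977), 317--333.
\bibitem{LT1991}M. Ledoux and M. Talagrand: \textit{Probability in Banach Spaces} (Springer, 1991).
\bibitem{NRT1999}A. Nemirovski, C. Roos, and T. Terlaky: On maximization of quadratic form over intersection of ellipsoids with common center. \textit{Mathematical Programming}, \textbf{86} (1999), 463--473.
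\bibitem{Nishijima2026}M. Nishijima: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725 (2026).
\bibitem{NN}M. Nishijima and K. Nakata: Generalizations of doubly nonnegative cones and their comparison. arXiv:2204.12119 (2022).
\bibitem{NNh}M. Nishijima and K. Nakata: Approximation hierarchies for copositive cone over symmetric cone and their comparison. arXiv:2211.12753 (2022).
\bibitem{PV2023}L. Pesenti and A. Vladu: Discrepancy minimization via regularization. In \textit{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms} (SIAM, 2023).
\bibitem{SS2008}D. Sun and J. Sun: L\"owner's operator and spectral functions in Euclidean Jordan algebras. \textit{Mathematics of Operations Research}, \textbf{33} (2008), 421--445.
\bibitem{Vavasis1993}S.A. Vavasis: Polynomial time weak approximation algorithms for quadratic programming. In \textit{Complexity in Numerical Optimization} (World Scientific, 1993), 490--500.
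\bibitem{Vershynin2018}R. Vershynin: \textit{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{Ye1992}Y. Ye: On affine scaling algorithms for nonconvex quadratic programming. \textit{Mathematical Programming}, \textbf{56} (1992), 285--300.
\bibitem{ZVP2006}L.F. Zuluaga, J. Vera, and J. Pe\~na: LMI approximations for cones of positive semidefinite forms. \textit{SIAM Journal on Optimization}, \textbf{16} (2006), 1076--1091.
\end{thebibliography}
\end{document}
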